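\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[numbers,sort]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}

\title{Randomized Data-driven Control Against Arbitrarily Switching\\ False Data Injection Attacks:\\ An Exact Threshold for Almost Sure Stabilization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing stability guarantees for data-driven control under switched false data injection (FDI) attacks require the attack to be weak and to switch slowly. We show that a randomized controller needs neither condition for almost sure stabilization, and we determine what it needs instead. The plant is linear and controllable, its state is measured, and clean offline data are available. The attacker injects $\Delta(t)x(t)$ at the actuators. It sees the whole past but not the controller's current random draw, and it uses at most $M+T/\theta$ distinct gains in any $T$ consecutive steps. We find the critical value $\theta^*$ of $\theta$ for every such plant and every set of vulnerable channels. When all channels are vulnerable, $\theta^*=\sum_i\nu_i(\nu_i+1)/2$, where the $\nu_i$ are the controllability indices. If $\theta>\theta^*$, one randomized state feedback brings the noise-free state to zero in finite time with probability one, whatever the attack power and the switching. If $\theta\le\theta^*$ and $M\ge3$, one attack of bounded power makes the state unbounded almost surely under every controller, from almost every initial state. Above the threshold, known bounds on the power and the noise give input-to-state stability in a small moment. Against powerful attacks the order of this moment is necessarily small. For a fixed set of $M$ unknown gains, we also find the growth in $M$ of the optimal expected time to reach zero, up to a logarithmic factor.
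\end{abstract}

\section{Introduction}\label{sec:intro}

\emph{Background and motivation:}
An attacker who reads the state of a plant and writes to its actuator channels can close a feedback loop of its own. By switching among several gains, it can also keep the defender from knowing which loop is active. Liu et al.\ \cite{liu2023} posed the problem of stabilizing an unknown linear plant under such false data injection (FDI) attacks, using clean offline data and corrupted online data. Their stability theorem applies when the attack power is small enough and the average dwell-time is large enough. This raises the question of which restrictions on the attacker are really needed. For denial-of-service attacks, an exact bound on the tolerable frequency and duration is known \cite{feng2017}. We seek an exact bound for FDI attacks.

\emph{Literature review:}
A static countermeasure to switched FDI attacks is designed in \cite{wu2021} from false data recorded in advance. Online data-driven controllers for unknown switched systems are given in \cite{rotulo2022,eising2023} under dwell-time conditions, and the guarantee of \cite{yu2023} depends on the total variation of the model. For arbitrary switching, \cite{wang2021} computes a static gain from sampled data, and \cite{picchiotti2026} characterizes fixed-time stabilizability when the mode matrices are known. These works require stability along every admissible switching sequence. That is impossible against a powerful attacker whose switching is hidden and unrestricted; see Theorem~\ref{thm:noise}.

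Private randomness is widely used to detect attacks \cite{mo2009,satchidanandan2017}. Here it is used to cancel them. The closest earlier idea is in the work of Ranade and Sahai \cite{ranade2019} on scalar plants with independent random actuation gains of known distribution. They distinguish logarithmic stability from moment stability, and they observe that a controller can reach zero by betting on an atom of the distribution. In our setting the plant is multivariable, the gains are unknown, and they are selected by an adversary who watches the controller's progress.

\emph{Contributions:}
The decisive resource of the attacker turns out to be its supply of distinct gains. We measure it by an \emph{average renewal time} $\theta$, which is defined like the average dwell-time but counts distinct gains instead of switches. Throughout, the plant is controllable, the state is measured, and the attacker does not see the controller's current random draw.
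\begin{itemize}
\item[c1)] For noise-free plants, we prove that attacks of every power can be defeated almost surely if and only if $\theta>\theta^*$, where $\theta^*$ is an integer given by ranks of controllability matrices (Theorem~\ref{thm:main}). Necessity assumes an allowance of $M\ge3$ gains per window. The attacker of \cite{liu2023} has $\theta=\infty$, so it is defeated with no assumption on its power or dwell-time.
\item[c2)] For $\theta>\theta^*$, a known power bound $\phi$ and a known noise bound, we prove exponential input-to-state stability in the $p$-th moment, with $p$ of order $1/\ln\phi$ as $\phi\to\infty$. No controller achieves a larger order (Theorem~\ref{thm:noise}).
\item[c3)] For a noise-free plant and at most $M$ unknown gains in total, we prove that the optimal worst-case expected time to reach zero lies between constant multiples of $M^\nu$ and $M^\nu\ln(2M)$ (Theorem~\ref{thm:time}). Here $\nu$ is the controllability index when all channels are vulnerable.
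\end{itemize}
These guarantees are weaker than uniform exponential stability, and c2) shows that rare large transients cannot be avoided.

Several tools are borrowed. Fitting a model to a random subset of the data is the idea of RANSAC \cite{fischler1981}. A Gaussian matrix that is revealed one direction at a time is used for a lower bound in \cite{chen2021}. The learner behind c3) combines weight doubling \cite{littlestone1988}, experts indexed by mistake times \cite{bendavid2009}, and prediction with lists \cite{moran2023}. To our knowledge, the threshold $\theta^*$ is new, as are the dimension count and the determinant argument that establish it.

\emph{Notation:}
A prime denotes transposition and $\dagger$ the Moore--Penrose inverse. The symbol $\Vert\cdot\Vert$ is the Euclidean or spectral norm, and $\Vert\cdot\Vert_F$ is the Frobenius norm. Intervals of time contain only integers. We write $\ln^+a=\max\{0,\ln a\}$.

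\section{Preliminaries and Problem Formulation}\label{sec:prelim}

\subsection{Healthy System}
The plant is
\begin{equation}\label{eq:healthy}
x(t+1)=Ax(t)+Bu(t),\qquad x(t)\in\R^n,\quad u(t)\in\R^{n_u}.
\end{equation}

\begin{assumption}[Controllability and offline data]\label{as:plant}
The pair $(A,B)$ is controllable. The defender has an exact input-state trajectory of \eqref{eq:healthy} whose input is persistently exciting of order $n+1$.
\end{assumption}

Let the columns of $U_0$, $X_0$ and $X_1$ be the offline inputs, states and successor states. By \cite[Corollary 2]{willems2005}, $W_0=[X_0'~U_0']'$ has full row rank, so $[A~B]=X_1W_0^\dagger$. As in \cite{liu2023}, every quantity defined below from $(A,B)$ can therefore be computed from the offline data.

\subsection{Switched FDI Attack}
The columns of a known matrix $E\in\R^{n_u\times q}$, $q\ge1$, are the vulnerable input directions. The choice $E=I$ makes every channel vulnerable. When the controller sends $u_o(t)$, the plant receives
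\[
u(t)=u_o(t)+Ea(t),\qquad a(t)=\Delta(t)x(t),
\]
where the gain $\Delta(t)\in\R^{q\times n}$ is unknown. We assume that $B_a:=BE$ has full column rank. Redundant columns of $E$ can always be deleted, since each gain can be replaced by one with the same effect on the plant.

The controller has a private sequence $\omega(0),\omega(1),\ldots$ of independent uniform random variables. The attacker has a random element $\zeta$ that is independent of this sequence. Let $\mathcal F_t$ be the $\sigma$-algebra generated by $\zeta,\omega(0),\ldots,\omega(t-1)$. The initial state is deterministic.

\begin{assumption}[Information]\label{as:info}
The input $u_o(t)$ is a measurable function of $x(0),\ldots,x(t)$ and $\omega(0),\ldots,\omega(t)$. The gain $\Delta(t)$ is $\mathcal F_t$-measurable.
\end{assumption}

Thus the attacker may know the plant, the control algorithm, the current state and all earlier inputs and draws. It lacks only $\omega(t)$. This covers the attacker of \cite{liu2023}, who forms its injection from the state that it reads on the plant-to-controller channel. It does not cover an attacker who reads $u_o(t)$ before choosing $\Delta(t)$.

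\begin{assumption}[Renewal of gains]\label{as:renew}
There are an integer $M\ge1$ and an \emph{average renewal time} $\theta\in[1,\infty]$ such that, almost surely, for all $0\le t_1<t_2$,
\begin{equation}\label{eq:renew}
\big|\{\Delta(t):t_1\le t<t_2\}\big|\le M+\frac{t_2-t_1}{\theta}.
\end{equation}
\end{assumption}

Condition \eqref{eq:renew} limits neither the size of the gains nor the number of switches.

\begin{example}
The attacker of \cite{liu2023} fixes one gain for each subset of the channels. It satisfies \eqref{eq:renew} with $M=2^{n_u}$ and $\theta=\infty$, however it switches. An attacker who takes a new gain at every switch, with average dwell-time $\tau\ge1$, satisfies \eqref{eq:renew} with $\theta=\tau$ and a suitable $M$. For $\theta=1$ the condition is void.
\end{example}

\subsection{System Remodeling and Problem Formulation}
The attacked system is
\begin{equation}\label{eq:sys}
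x(t+1)=Ax(t)+Bu_o(t)+B_a\Delta(t)x(t)+w(t).
\end{equation}
The disturbance $w(t)$ is zero except in Theorem~\ref{thm:noise}, where it may be any $\mathcal F_{t+1}$-measurable vector that obeys the stated bound.

\begin{problem}\label{prob}
Under Assumptions \ref{as:plant}--\ref{as:renew}, find all $\theta$ for which attacks of arbitrarily large power can be defeated, in the sense that $x(t)\to0$ almost surely. Design a feedback $u_o(t)=K(t)x(t)$ that does so.
\end{problem}

To state the answer, let $\mathcal C_k=[B~AB~\cdots~A^{k-1}B]$, with $\mathcal C_0=0$, and define
\begin{equation}\label{eq:theta}
d_k:=\rank[\mathcal C_{k-1}~~A^{k-1}B_a]-\rank\mathcal C_{k-1},\qquad
\theta^*:=\sum_{k=1}^{n}k\,d_k .
\end{equation}
Note that $d_1=q$ and that $d_k=0$ for $k>n$. Put $\nu:=\max\{k:d_k>0\}$ and $r:=\sum_kd_k$.

Suppose that $\im B_a=\im B$, and let $\nu_i$ be the controllability indices of $(A,B)$. Then $d_k$ is the number of indices with $\nu_i\ge k$. In this case $\nu=\max_i\nu_i$, $r=n$, and
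\[
\theta^*=\sum_i\frac{\nu_i(\nu_i+1)}2 .
\]
This value ranges from $n$ for a fully actuated plant to $n(n+1)/2$ for a single-input plant.

\section{Randomized Data-driven Control Against FDI}\label{sec:main}

\subsection{Data-driven Control Strategy}
The controller is a time-optimal deadbeat gain plus a term that tries to cancel the injection. We first recall the classical construction of the deadbeat gain \cite{oreilly1981}.

The states that can be steered to zero in $k$ steps form the subspace $\mathcal N_k=\{x:A^kx\in\im\mathcal C_k\}$, and $\{0\}=\mathcal N_0\subseteq\mathcal N_1\subseteq\cdots\subseteq\mathcal N_n=\R^n$. Take a basis adapted to this chain. For a basis vector $v\in\mathcal N_k\setminus\mathcal N_{k-1}$, let $K_0v$ be the first input of a sequence that steers $v$ to zero in $k$ steps. Then $F:=A+BK_0$ maps $\mathcal N_k$ into $\mathcal N_{k-1}$, so $\mathcal N_k\subseteq\ker F^k$. The reverse inclusion holds for every feedback. Hence
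\begin{equation}\label{eq:F}
F^n=0,\qquad \rank(F^{k-1}B_a)=q-\dim(\im B_a\cap\mathcal N_{k-1})=d_k .
\end{equation}
The subspaces $\mathcal W_k:=\sum_{j\ge k}\im(F^{j-1}B_a)$, $k\ge1$, decrease with $k$. By \eqref{eq:F},
\begin{equation}\label{eq:W}
F\mathcal W_k=\mathcal W_{k+1},\qquad \mathcal W_{\nu+1}=\{0\},\qquad
\sum_{k\ge1}\dim\mathcal W_k\le\sum_{k\ge1}\sum_{j\ge k}d_j=\theta^* .
\end{equation}

At time $t$ the defender knows the residuals $e(s):=x(s+1)-Ax(s)-Bu_o(s)$ for $s<t$. It does not know which of them were produced by the gain that is about to act, so it guesses a set $I(t)$ of such times. The gains consistent with the guess form the closed convex set
\begin{equation}\label{eq:set}
\mathcal E_t:=\big\{\Delta:\ \Vert\Delta\Vert\le\phi,\ \ \Vert e(s)-B_a\Delta x(s)\Vert\le\bar w+\eta\Vert x(s)\Vert\ \text{ for all }s\in I(t)\big\}.
\end{equation}
The default parameters are $\phi=\infty$ and $\bar w=\eta=0$. Other values are used only in Theorem~\ref{thm:noise}.

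\begin{algorithm}[ht]
\caption{Randomized data-driven control against FDI.}\label{alg}
\textbf{Offline:} Compute $[A~B]=X_1W_0^\dagger$ and the gain $K_0$.

\textbf{Online:} For $t=0,1,2,\ldots$
\begin{itemize}
\item[1)] Using $\omega(t)$, put each $s\in[0,t)$ into $I(t)$ independently, with probability $(t-s+1)^{-2}$.
\item[2)] Let $\hat\Delta(t)$ be the element of $\mathcal E_t$ of least Frobenius norm, or zero if $\mathcal E_t$ is empty.
\item[3)] Apply $u_o(t)=K(t)x(t)$ with $K(t)=K_0-E\hat\Delta(t)$.
\end{itemize}
\end{algorithm}

Algorithm~\ref{alg} uses neither $M$ nor $\theta$. Its closed loop is
\begin{equation}\label{eq:loop}
x(t+1)=Fx(t)+B_a\big(\Delta(t)-\hat\Delta(t)\big)x(t)+w(t).
\end{equation}

\subsection{Theoretical Guarantees}
Even a correct guess may fail to cancel the injection, because the current state may lie in a direction in which the active gain has not been observed. The next lemma shows that each gain can delay the defender in this way by at most $\theta^*$ steps in total.

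\begin{lemma}\label{lem:count}
Let $[0,H)$ be partitioned into $D$ classes, where $H\ge2n+D\theta^*$. Suppose that
\[
x(t+1)=Fx(t)+B_aR(t)x(t),\qquad 0\le t<H,
\]
and that $R(t)x(s)=0$ whenever $s<t$ are in the same class. Then $x(H)=0$.
\end{lemma}

\begin{proof}
Call $t$ a \emph{surprise} if $R(t)x(t)\ne0$. At a surprise, $x(t)$ is not in the span of the earlier states of its class. So the states at the surprises of any one class are linearly independent.

Let $t_1<\cdots<t_J$ be the surprises in $[n,H)$, where possibly $J=0$, and put $t_0=n-1$. Call $h_i=t_i-t_{i-1}$ the \emph{gap} of $t_i$. Since $F^n=0$, we have $x(t)\in\mathcal W_1$ for all $t\ge n$. There is no surprise strictly between $t_{i-1}$ and $t_i$, so
\[
x(t_i)=F^{h_i-1}x(t_{i-1}+1)\in\mathcal W_{h_i}.
\]
By linear independence, each class has at most $\dim\mathcal W_k$ surprises with gap at least $k$. Summing over $k$ and over the classes, and using \eqref{eq:W}, gives
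\[
t_J-t_0=\sum_{k\ge1}\big|\{i:h_i\ge k\}\big|\le D\theta^*.
\]
Thus $t_J+1\le n+D\theta^*\le H-n$. The last $n$ steps contain no surprise, and $x(H)=F^nx(H-n)=0$.
\end{proof}

For $\theta>\theta^*$, define
\begin{equation}\label{eq:H}
H:=\Big\lceil\frac{2n+M\theta^*}{1-\theta^*/\theta}\Big\rceil,\qquad
\beta:=\big(2(H!)^2\big)^{-H}.
\end{equation}
The following theorem solves Problem~\ref{prob} for every $M\ge3$.

\begin{theorem}\label{thm:main}
Consider \eqref{eq:sys} with $w=0$ under Assumptions \ref{as:plant} and \ref{as:info}.
\begin{itemize}
\item[s1)] Let $\theta>\theta^*$. For every initial state and every attack satisfying Assumption~\ref{as:renew}, Algorithm~\ref{alg} with its default parameters gives
\[
\PP\big(x(kH)\ne0\big)\le(1-\beta)^k,\qquad k\ge0 .
\]
Hence, almost surely, the state reaches zero in finite time and stays there.
\item[s2)] Let $\theta\le\theta^*$ and $M\ge3$. There are a constant $\phi_0<\infty$, a nonzero row vector $\ell_1$, and an attack satisfying Assumption~\ref{as:renew} and $\Vert\Delta(t)\Vert\le\phi_0$, all depending only on $(A,B,E)$, with the following property. For every controller and every initial state with $\ell_1x(0)\ne0$,
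\[
\liminf_{c\to\infty}\frac1c\ln\Vert x(c\theta^*)\Vert\ge r>0\qquad\text{almost surely.}
\]
\end{itemize}
\end{theorem}

\begin{proof}
\emph{i) Proof of s1).}
Partition the window $[kH,(k+1)H)$ into classes according to the value of $\Delta(t)$. By \eqref{eq:renew} and \eqref{eq:H}, the number $D$ of classes satisfies $2n+D\theta^*\le H$. For $t$ in the window, let
\[
I^*(t):=\{s\in[kH,t):\Delta(s)=\Delta(t)\}.
\]
Call the window \emph{good} if $I(t)=I^*(t)$ at all of its times.

The set $I^*(t)$ is $\mathcal F_t$-measurable and involves only the lags $1,\ldots,H-1$. The set $I(t)$ is independent of $\mathcal F_t$. Therefore
\[
\PP\big(I(t)=I^*(t)\mid\mathcal F_t\big)\ge\prod_{l=1}^{H-1}\frac1{(l+1)^2}\ \prod_{l=1}^{\infty}\Big(1-\frac1{(l+1)^2}\Big)=\frac1{2(H!)^2}.
\]
Conditioning successively on the $H$ steps yields
\begin{equation}\label{eq:good}
\PP(\text{the window is good}\mid\mathcal F_{kH})\ge\beta .
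\end{equation}
In a good window, $\mathcal E_t$ contains $\Delta(t)$, and hence also $\hat\Delta(t)$. Since $B_a$ has full column rank, $R(t)=\Delta(t)-\hat\Delta(t)$ annihilates $x(s)$ for all $s\in I^*(t)$. Lemma~\ref{lem:count} then gives $x((k+1)H)=0$. By \eqref{eq:loop}, a state that is zero remains zero, so s1) follows from \eqref{eq:good}.

\medskip
\emph{ii) Construction of the attack in s2).}
As $\ell$ ranges over the row vectors with $\ell\,\mathcal C_{k-1}=0$, the rows $\ell A^{k-1}B_a$ fill a space of dimension $d_k$, by \eqref{eq:theta}. Choose $d_k$ such vectors $\ell$ for which these rows are orthonormal, and say that they have \emph{depth} $k$. List all the chosen vectors as $\ell_1,\ldots,\ell_r$, in order of decreasing depth $\nu=k_1\ge\cdots\ge k_r=1$. Then $\sum_jk_j=\theta^*$. Let $L\in\R^{r\times n}$ have rows $\ell_1,\ldots,\ell_r$, and put $g_i:=\ell_iA^{k_i-1}B_a$.

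Whatever inputs are applied, $x(t+k)-A^{k-1}x(t+1)$ lies in $\im\mathcal C_{k-1}$. For $1\le k\le k_i$ it follows that
\begin{equation}\label{eq:delay}
\ell_ix(t+k)=\ell_iA^{k-1}\big(Ax(t)+Bu_o(t)\big)+
\begin{cases}g_ia(t),&k=k_i,\\ 0,&k<k_i.\end{cases}
\end{equation}
In particular, inputs chosen after time $t$ have no influence on this quantity.

Let $G_0,G_1,\ldots$ be independent $q\times r$ matrices. Each has the law of a standard Gaussian matrix $G$ conditioned on $\Vert G\Vert_F^2\le2qr$, an event of probability at least $1/2$ by Markov's inequality. In the period $[c\theta^*,(c+1)\theta^*)$, the attacker acts at the $r$ times
\[
s_1=c\theta^*,\qquad s_{j+1}=s_j+k_{j+1}\quad(1\le j<r).
\]
Note that $s_r+k_1=(c+1)\theta^*$. At these times $\Delta(t)=\kappa G_cL$, where $\kappa:=\exp(3)$. At all other times $\Delta(t)=0$.

The power of this attack is at most $\phi_0:=\kappa\sqrt{2qr}\,\Vert L\Vert$. A window of length $T$ meets at most $2+T/\theta^*$ periods. Counting the zero gain as well, it contains at most $3+T/\theta^*$ distinct gains, so Assumption~\ref{as:renew} holds.

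\medskip
\emph{iii) Growth over one period.}
The matrices $G_c$ are independent of the controller's draws. By Fubini's theorem we may fix those draws and treat the controller as deterministic. Put $P_c:=|\ell_1x(c\theta^*)|$. Fix $G_0,\ldots,G_{c-1}$ such that $P_c>0$. For this step only, replace $G_c$ by an unconditioned standard Gaussian matrix $G$.

Let $\xi_j:=Lx(s_j)\in\R^r$. Let $\rho_j$ be the distance from $\xi_j$ to the span of $\xi_1,\ldots,\xi_{j-1}$, and let $m_j$ be the leading $j\times j$ minor of $[\xi_1~\cdots~\xi_r]$. Define also $m_{r+1}:=m_r\,\ell_1x((c+1)\theta^*)$. Then
\begin{equation}\label{eq:vol}
|m_1|=P_c,\qquad |m_r|=\rho_1\cdots\rho_r,\qquad |m_{r+1}|=|m_r|P_{c+1}.
\end{equation}
Let $\mathcal G_j$ be generated by $a(s_1),\ldots,a(s_{j-1})$. The states and control inputs up to time $s_j$ are $\mathcal G_j$-measurable.

We prove two claims by induction on $j$. First, $m_j\ne0$ almost surely. Second, given $\mathcal G_j$, the restriction of $G$ to the orthogonal complement of $\xi_1,\ldots,\xi_{j-1}$ is standard Gaussian. Both hold for $j=1$.

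Suppose that they hold for some $j\le r$. Then $\rho_j>0$. Let $v_j$ be the unit vector obtained from $\xi_j$ by the Gram--Schmidt process. We have
\[
a(s_j)=\kappa G\xi_j=\bar a_j+\kappa\rho_jz_j,\qquad z_j:=Gv_j,
\]
where $\bar a_j$ is $\mathcal G_j$-measurable. Given $\mathcal G_j$, the vector $z_j$ is standard Gaussian in $\R^q$ and independent of the restriction of $G$ to the orthogonal complement of $\xi_1,\ldots,\xi_j$. This proves the second claim for $j+1$.

For $j<r$, expand $m_{j+1}$ along its last column. The entries of that column are $\ell_ix(s_j+k_{j+1})$ for $i\le j+1$. Since $k_{j+1}\le k_i$, formula \eqref{eq:delay} applies to each of them. The cofactors are $\mathcal G_j$-measurable, and the cofactor of the last entry is $m_j$. Hence
\[
m_{j+1}=\alpha_j+\kappa\rho_j\Big(m_jg_{j+1}+\sum_{i\le j:\ k_i=k_{j+1}}\gamma_{ij}\,g_i\Big)z_j
\]
with $\mathcal G_j$-measurable scalars $\alpha_j$ and $\gamma_{ij}$. Rows $g_i$ of equal depth are orthonormal, so the row in parentheses has norm at least $|m_j|$. Thus, given $\mathcal G_j$, the variable $m_{j+1}$ is Gaussian with standard deviation at least $\kappa\rho_j|m_j|>0$. For $j=r$ the same conclusion follows from \eqref{eq:delay} with $i=1$, $t=s_r$ and $k=k_1$. In particular $m_{j+1}\ne0$ almost surely, which completes the induction.

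Now put
\[
X_j:=\ln^+\frac{\kappa\rho_j|m_j|}{|m_{j+1}|},\qquad S_c:=\sum_{j=1}^rX_j .
\]
A Gaussian variable with standard deviation $\sigma$ has density at most $1/(2\sigma)$. So $\PP(X_j>s)\le\exp(-s)$ for $s\ge0$, which gives $\EE S_c\le r$ and $\EE S_c^2\le2r^2$. Multiplying the inequalities $|m_{j+1}|\ge\kappa\rho_j|m_j|\exp(-X_j)$ over $j=1,\ldots,r$ gives
\[
|m_{r+1}|\ge\kappa^r\exp(-S_c)\,\rho_1\cdots\rho_r\,|m_1| .
\]
The controller can influence the distances $\rho_j$, but by \eqref{eq:vol} their product cancels. We are left with
\begin{equation}\label{eq:period}
P_{c+1}\ge\exp(3r-S_c)\,P_c .
\end{equation}

\medskip
\emph{iv) Proof of s2).}
Return to the conditioned matrix $G_c$. Its law has density at most $2$ with respect to the Gaussian law. Hence \eqref{eq:period} still holds almost surely, and $P_{c+1}>0$. Given $G_0,\ldots,G_{c-1}$, the first two moments of $S_c$ are at most $2r$ and $4r^2$.

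The variable $S_c$ is a function of $G_0,\ldots,G_c$. The strong law for martingale differences with bounded variances therefore gives $\limsup_cc^{-1}\sum_{i<c}S_i\le2r$ almost surely. Since $P_0>0$, inequality \eqref{eq:period} yields $\liminf_cc^{-1}\ln P_c\ge r$. Finally, $P_c\le\Vert\ell_1\Vert\,\Vert x(c\theta^*)\Vert$.
\end{proof}

\begin{remark}[Observed switching]
Suppose that before choosing $u_o(t)$ the defender is told at which earlier times the current gain was used. It can take these times as $I(t)$. For $\theta>\theta^*$, Lemma~\ref{lem:count} then gives $x(H)=0$ with certainty. The attack in s2) follows a fixed schedule, so this information does not help against it. Hiding the switching therefore does not change the threshold.
\end{remark}

\begin{remark}[Dwell-time]
The attack in s2) switches at most $2r$ times per period. It thus has average dwell-time $\theta^*/(2r)$ with chatter bound $4r$. For a single-input plant this dwell-time is $(n+1)/4$. A dwell-time constraint of that size does not lower the threshold. We do not determine the effect of longer dwell-times.
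\end{remark}

Reaching zero exactly is possible only without noise. The next theorem shows that the same condition $\theta>\theta^*$ gives a robust form of stability, and that this form cannot be strengthened much. The term $\eta\Vert x(t)\Vert$ allows for small model errors.

\begin{theorem}\label{thm:noise}
Let Assumptions \ref{as:plant} and \ref{as:info} hold, and let $0<\phi<\infty$.
\begin{itemize}
\item[s1)] Let $\theta>\theta^*$, and put $\Gamma:=2+\Vert F\Vert+2\phi\Vert B_a\Vert$ and $p:=\beta/(2H\ln\Gamma)$. There are $\eta>0$, $C>0$ and $\lambda\in(0,1)$ such that the following holds for every $\bar w\ge0$ and every $x(0)$. If the attack satisfies Assumption~\ref{as:renew} and $\Vert\Delta(t)\Vert\le\phi$, and if $\Vert w(t)\Vert\le\bar w+\eta\Vert x(t)\Vert$, then Algorithm~\ref{alg} with parameters $(\phi,\bar w,\eta)$ gives
\[
\EE\Vert x(t)\Vert^p\le C\lambda^t\Vert x(0)\Vert^p+C\bar w^p,\qquad t\ge0 .
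\]
\item[s2)] Let $\ell_1$ be as in Theorem~\ref{thm:main}. Suppose that $w=0$, $\ell_1x(0)\ne0$ and $\psi:=\phi/(2\Vert\ell_1\Vert)>1$. There are two gains of norm at most $\phi$ with the following properties. For every deterministic controller, some switching between them makes the state unbounded. Under a fixed random switching between them, every controller has $\sup_t\EE\Vert x(t)\Vert^p=\infty$ for all $p>\ln2/\ln\psi$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{i) Proof of s1).}
Both $\Delta(t)$ and $\hat\Delta(t)$ have norm at most $\phi$. For $\eta\le1$, equation \eqref{eq:loop} therefore gives
\begin{equation}\label{eq:step}
\Vert x(t+1)\Vert+\bar w\le\Gamma\big(\Vert x(t)\Vert+\bar w\big).
\end{equation}
Choose $\epsilon>0$ such that $\lambda_0:=\exp(-\beta/2)+\epsilon^p<1$. We claim that for some $\eta\in(0,1]$, every good window with $\bar w\le\eta\Vert x(kH)\Vert$ satisfies
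\[
\Vert x((k+1)H)\Vert\le\epsilon\Vert x(kH)\Vert .
\]

Suppose not, and take counterexamples with $\eta\to0$. By \eqref{eq:step}, none of them starts from the zero state. Shift each to $k=0$ and rescale $(x,w,\bar w)$ so that $\Vert x(0)\Vert=1$. By \eqref{eq:step}, all states in the window have norm at most $2\Gamma^H$. Hence $\Vert w(t)\Vert\le\eta(1+2\Gamma^H)$. In a good window, $\Delta(t)$ and $\hat\Delta(t)$ both belong to $\mathcal E_t$, so
\[
\Vert B_a(\Delta(t)-\hat\Delta(t))x(s)\Vert\le2\eta(1+2\Gamma^H),\qquad s\in I^*(t).
\]
Pass to a subsequence along which the partition of the window into classes is constant and all states, gains and estimates converge. The limit satisfies the hypotheses of Lemma~\ref{lem:count} with that partition, yet it has $\Vert x(H)\Vert\ge\epsilon$. This contradiction proves the claim.

Let $Y_k=\epsilon$ if window $k$ is good, and $Y_k=\Gamma^H$ otherwise. The claim and \eqref{eq:step} give, in all cases,
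\[
\Vert x((k+1)H)\Vert\le Y_k\Vert x(kH)\Vert+C_1\bar w,\qquad C_1:=\Gamma^H(1+1/\eta).
\]
The bound \eqref{eq:good} is unaffected by noise. Thus
\[
\EE[Y_k^p\mid\mathcal F_{kH}]\le\epsilon^p+(1-\beta)\exp(\beta/2)\le\lambda_0 .
\]
Since $p\le1$, we obtain $\EE\Vert x((k+1)H)\Vert^p\le\lambda_0\EE\Vert x(kH)\Vert^p+(C_1\bar w)^p$. Iterating, and using \eqref{eq:step} between multiples of $H$, proves s1) with $\lambda=\lambda_0^{1/H}$.

\medskip
\emph{ii) Proof of s2).}
At time $c\nu$ the attacker uses the gain $2\psi\sigma_c\,g_1'\ell_1$ with $\sigma_c\in\{0,1\}$. At all other times it uses zero. By \eqref{eq:delay}, the numbers $y_c:=\ell_1x(c\nu)$ satisfy
\[
y_{c+1}=\alpha_c+2\psi\sigma_cy_c,
\]
where $\alpha_c$ does not depend on $\sigma_c$. One of the two choices of $\sigma_c$ gives $|y_{c+1}|\ge\psi|y_c|$. Against a deterministic controller, the attacker can always make that choice. If instead the $\sigma_c$ are independent fair coins, then $\EE|y_{c+1}|^p\ge\frac12\psi^p\,\EE|y_c|^p$ under every controller. This sequence diverges when $\psi^p>2$.
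\end{proof}

The constant $\beta$ is extremely small, so Theorem~\ref{thm:main} settles what is possible but gives a poor time bound. For finitely many gains, as in \cite{liu2023}, a different way of guessing has nearly optimal dependence on their number. Let $T_0$ be the first time at which $x(t)=0$.

\begin{theorem}\label{thm:time}
Consider \eqref{eq:sys} with $w=0$ under Assumptions \ref{as:plant}--\ref{as:renew}, with $\theta=\infty$ and no bound on the power. Let $N$ be the least positive integer with $N(\ln2-\frac12)>Mn\ln(2N+2)$, so that $N=O(Mn\ln(2Mn))$.
\begin{itemize}
\item[s1)] There is a randomized controller, depending on $M$, under which the state stays at zero after $T_0$ and
\[
\EE T_0\le n+\nu(2M)^{\nu-1}(2M+N)
\]
for every attack and every initial state.
\item[s2)] There is an attack such that $\EE T_0\ge\frac12(M/\nu)^\nu$ for every controller and every initial state outside a fixed hyperplane.
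\end{itemize}
\end{theorem}

\begin{proof}
\emph{i) Proof of s1).}
The controller applies $u_o(t)=K_0x(t)-E\hat a(t)$, where the guess $\hat a(t)$ is drawn uniformly from a finite list $\mathcal L(t)$. If the list is empty, $\hat a(t)=0$. One step later the controller learns $a(t)=B_a^\dagger e(t)$. Call $t$ a \emph{miss} if $a(t)\notin\mathcal L(t)$. The pairs $(x(t),a(t))$ at the misses are stored and numbered $1,2,\ldots$

The list is produced by experts, one for each set $I\subseteq\{1,\ldots,N\}$ with $|I|\le n$. There are at most $(N+1)^n$ of them, and each starts with weight one. Expert $I$ predicts $V_IX_I^\dagger x(t)$. Here the columns of $X_I$ and $V_I$ are the states and injections stored so far whose numbers lie in $I$, and the prediction is zero if there are none. A vector belongs to $\mathcal L(t)$ if the experts that predict it hold at least a fraction $1/(2M)$ of the total weight. Thus $|\mathcal L(t)|\le2M$. After a miss, the weights of the experts that predicted $a(t)$ are doubled. At the zero state every prediction is zero, so the state stays there.

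We show that there are fewer than $N$ misses. Each miss multiplies the total weight by at most $1+1/(2M)$. Suppose that $N$ misses have occurred. Some gain was active at $N/M$ or more of them. Let $I$ consist of the numbers of those misses of this gain at which the state was outside the span of the states at its earlier misses. Then $|I|\le n$, and expert $I$ predicted correctly at all other misses of this gain. Comparing its weight with the total weight gives
\[
2^{N/M-n}\le(N+1)^n\exp\big(N/(2M)\big),
\]
which contradicts the choice of $N$.

Next, divide the times $t\ge n$ into blocks of length $\nu$. At the start of a block the state lies in $\mathcal W_1$. By \eqref{eq:W}, it is zero at the end of the block if all $\nu$ guesses are correct.

Condition on $\mathcal F_{t_0}$, where $t_0$ is the start of a block. Let $b_i$ be the probability that its first $i$ guesses are correct, and let $f_i$ be the probability that $t_0+i$ is a miss. Both $a(t)$ and $\mathcal L(t)$ are $\mathcal F_t$-measurable, so $b_{i+1}\ge(b_i-f_i)/(2M)$. It follows that
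\[
1=b_0\le(2M)^\nu b_\nu+(2M)^{\nu-1}\sum_{i=0}^{\nu-1}f_i .
\]
Sum this inequality over the blocks that start from a nonzero state, and take expectations. At most one such block has $\nu$ correct guesses, and there are fewer than $N$ misses in total. So the expected number of such blocks is at most $(2M)^\nu+(2M)^{\nu-1}N$. This proves s1).

\medskip
\emph{ii) Proof of s2).}
Put $y_k(t):=\ell_1A^{k-1}x(t)$ for $1\le k\le\nu$, and assume that $y_\nu(0)\ne0$. This excludes a hyperplane, because $g_1\ne0$. At each time the attacker draws $j$ uniformly and independently from $\{1,\ldots,M\}$ and uses the gain $g_1'\sum_{k=1}^\nu j^k\ell_1A^{k-1}$. Since $\ell_1\mathcal C_{\nu-1}=0$ and $\Vert g_1\Vert=1$,
\[
y_k(t+1)=y_{k+1}(t)\quad(k<\nu),\qquad
y_\nu(t+1)=\alpha(t)+\sum_{k=1}^\nu j^ky_k(t),
\]
where $\alpha(t)$ does not depend on the current draw $j$.

Write $y=(y_1,\ldots,y_\nu)$. While $y(t)\ne0$, the value $y_\nu(t+1)$ is a nonconstant polynomial in $j$ of degree at most $\nu$. It therefore vanishes with conditional probability at most $\nu/M$. For $y$ to vanish for the first time at a given instant, this must happen at each of the $\nu$ preceding steps. Hence $\PP(T_0\le T)\le T(\nu/M)^\nu$, and
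\[
\EE T_0\ge\sum_{T\ge0}\max\{0,1-T(\nu/M)^\nu\}\ge\tfrac12(M/\nu)^\nu .\qedhere
\]
\end{proof}

\begin{remark}[Complexity]
With its default parameters, Algorithm~\ref{alg} solves one linear system per step, although it keeps all past data. With a power bound, step 2) is a semidefinite program. The controller of Theorem~\ref{thm:time} maintains up to $(N+1)^n$ experts, so it is practical only for small $n$.
\end{remark}

\section{Examples}
We evaluate the threshold for the two plants considered in \cite{liu2023} and for a first-order plant. The results are calculations, not simulations.

\subsection{Power Generator}
Let
\[
A=\begin{bmatrix}0&1\\-1&-1\end{bmatrix},\qquad B=\begin{bmatrix}0&0\\1&1\end{bmatrix}.
\]
The two channels act in the same direction, so we take $E=[1~0]'$. Then $d_1=d_2=1$ and $\theta^*=3$. Any attacker with $\theta>3$ is defeated almost surely, whatever its power.

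In Theorem~\ref{thm:main} we may take $L=I$, which gives $\phi_0=2\exp(3)<41$. The attack applies a new random gain for two steps, rests for one step, and repeats. No controller stabilizes the plant against it.

\subsection{Aircraft Engine System}
Let
\[
A=\begin{bmatrix}0.867&0&0.202\\0.015&0.961&-0.032\\0.026&0&0.803\end{bmatrix},\qquad
B=[B_1~B_2]=\begin{bmatrix}0.011&0\\0.014&-0.039\\0.009&0\end{bmatrix}.
\]
Here $AB_2=0.961B_2$, while $AB_1\notin\im B$. If both channels are vulnerable, then $(d_1,d_2)=(2,1)$ and $\theta^*=4$. Securing the second channel gives $(d_1,d_2)=(1,1)$ and $\theta^*=3$. Securing the first instead gives $(d_1,d_2)=(1,0)$ and $\theta^*=1$. It also lowers the exponent $\nu$ in Theorem~\ref{thm:time} from $2$ to $1$. By both measures, the first channel is the one to protect.

\subsection{First-order System}
For $n=1$ and $B=E=1$ we have $\theta^*=1$. At $\theta=1$ the attacker may renew its gain freely in $[-\phi,\phi]$, and the critical power can be found exactly.

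Let $Z$ have the arcsine law on $[-\phi,\phi]$, which is the equilibrium measure of this interval. Then $\EE\ln|Z-k|\ge\ln(\phi/2)$ for every real $k$, with equality when $|k|\le\phi$ \cite{ransford1995}. The variance of $\ln|Z-k|$ is bounded uniformly in $k$. Let $Z_0,Z_1,\ldots$ be independent copies of $Z$.

If the defender applies $u_o(t)=-(A+Z_t)x(t)$, then $x(t+1)=(\Delta(t)-Z_t)x(t)$. For $x(0)\ne0$, the martingale strong law gives $t^{-1}\ln|x(t)|\to\ln(\phi/2)$ almost surely under every attack. If the attacker uses $\Delta(t)=Z_t$, the same law gives $\liminf_tt^{-1}\ln|x(t)|\ge\ln(\phi/2)$ almost surely under every controller. So the critical power is $2$ at $\theta=1$, whereas every power is tolerable for $\theta>1$.

\section{Conclusions}
For an attacker who cannot see the controller's current random draw, almost sure stabilization of a controllable noise-free plant requires no bound on the power or the switching frequency of an FDI attack. It suffices that the average renewal time of the gains exceed $\theta^*=\sum_kk\,d_k$. For $M\ge3$, this condition is also necessary for tolerating every power. With bounded power and noise, the guarantee persists in a small moment, and large transients cannot be excluded. The effect of a long dwell-time, the critical power below the threshold for plants of higher order, and output feedback are left open.

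\end{document}
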